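# Decentralized Online Integer Programming with a Cardinality Constraint: Optimal Regret without Concavity from Õ(√T) Messages per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $m$ agents repeatedly divides $K$ indivisible units of a resource before learning what the units are worth. Karabulut, Ahmed and Nemhauser obtained expected regret $K\sqrt{2T\ln m}$ over $T$ iterations when all value functions are discretely concave and every agent communicates in every iteration. We remove both requirements. For arbitrary value functions with marginal values in $[0,1]$, we obtain regret $(1+\epsilon)K\sqrt{(T/2)\ln m}$ with $\tilde O(\sqrt T/\epsilon)$ short broadcasts per agent over the whole horizon. The leading constant is asymptotically optimal. When messages have a single recipient, we show that $\tilde\Theta(mKT/R)$ messages are necessary and sufficient for regret $R$, from nearly optimal regret up to linear regret.

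## 1 Introduction

Agents who share a scarce resource often have to divide it before they know its value, and each of them later learns only its own payoff. A procedure for this task should earn almost as much as the best fixed division. It should also require little communication.

Two difficulties arise. First, the value of an integer program need not have diminishing returns in its right-hand side. A computing job may be useless until it has several processors, and an advertisement may need several slots. Second, the best division can change at any time, so it is unclear when an agent can afford to stay silent. This paper handles both difficulties together, at essentially no cost in regret.

## 2 Problem Definition

Let $m\ge2$, $K\ge1$ and the horizon $T$ be known. The feasible allocations are
$$\mathcal X=\Big\{x\in\mathbf Z_+^m:\ \sum_{i=1}^m x_i=K\Big\}.$$
At iteration $t$, agent $i$ takes $x_i^t$ units, and $x^t$ must lie in $\mathcal X$. The agent then observes its own value function $z_i^t$, after which the agents may communicate.

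Let $\mathcal G$ be the class of functions $z$ on $\{0,\dots,K\}$ with
$$z(0)=0,\qquad 0\le z(j)-z(j-1)\le1 .\tag{1}$$
Let $\mathcal F\subseteq\mathcal G$ be the discretely concave members, that is, those with non-increasing marginal values.

A *profile* is a tuple $f=(f_1,\dots,f_m)$ of real functions vanishing at $0$. We write $f(x)=\sum_i f_i(x_i)$, and $f'_{ij}=f_i(j)-f_i(j-1)$ for $1\le j\le K$. With $Z^t=z^1+\dots+z^t$, the expected regret is
$$\sup_{z^1,\dots,z^T}\Big\{\max_{x\in\mathcal X}Z^T(x)-\sum_{t=1}^T\mathbf E\,z^t(x^t)\Big\}.\tag{2}$$
As in [10], the sequence is fixed in advance.

Communication is synchronous. A *broadcast* reaches all agents, and a *point-to-point* message reaches one. Message counts are expected totals over the horizon on the worst sequence. The agents have shared randomness, an assumption we revisit in Section 6. Throughout,
$$L=\lceil\log_2K\rceil+1,\qquad h=\lceil\log_2m\rceil,$$
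and a tilde on $O$ or $\Theta$ hides powers of $L$ and $h$.

Karabulut, Ahmed and Nemhauser [10, Theorem 6] prove the bound $K\sqrt{2T\ln m}$ on $\mathcal F$. Every agent broadcasts a real number in every iteration, and they count $O(m^2)$ messages per iteration. Outside $\mathcal F$, they compete only with a fraction $\alpha$ of the optimum.

A centralized learner does not need concavity. Beaglehole et al. [3] run exponential weights over $\mathcal X$ by dynamic programming, with regret $O(K\sqrt{T\ln|\mathcal X|})$. The entropic methods of Koolen et al. [12] and Audibert et al. [2], applied to a unary encoding of allocations, give $O(K\sqrt{T\ln m})$. We use the latter approach and do not claim that centralized rate as new.

Communication in online learning has been studied in other models. In Kanade et al. [9], each iteration's entire payoff vector goes to one site. In Woodruff and Zhou [17], the losses of experts are split across servers, and the communication bound is quadratic in the inverse of the average regret. Pan et al. [14] use randomly triggered messages for convex problems and obtain $O(T^{2/3})$ regret and constraint violation.

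The closest technique to ours is the lazy leader of Kalai and Vempala [8]. They round cumulative payoffs to a randomly shifted grid, so that the rounding error has a fixed law. In signal processing this is called subtractive dither [15]. Applied separately to the $K$ values of each agent, it would cost about $K\sqrt T$ messages per agent.

We instead apply dither in a weighted dyadic basis, which replaces the factor $K$ by a power of $\log K$. Dyadic decompositions play a similar role in distributed rank tracking [7]. We also construct two allocation rules under which an update rarely changes the other agents' shares, and we prove lower bounds. Table 1 summarizes the upper bounds.

Table 1: Guarantees, for any $\epsilon\in(0,1]$

| | Class | Expected regret | Total communication |
|---|---|---|---|
| [10] | $\mathcal F$ | $K\sqrt{2T\ln m}$ | $\Theta(mT)$ broadcasts |
| Theorem 5 | $\mathcal G$ | $(1+\epsilon)K\sqrt{(T/2)\ln m}$ | $O(\epsilon^{-1}L^3m\sqrt{T/\ln m})$ broadcasts |
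| Theorem 7 | $\mathcal F$ | $(1+\epsilon)K\sqrt{2T\ln m}$ | $O(\epsilon^{-1}Lm\sqrt{T/\ln m})$ point-to-point |
| Theorem 8 | $\mathcal G$ | $O(K\sqrt{TL\ln m})$ | $\tilde O(m\sqrt T)$ point-to-point |

Section 3 contains the lower bounds, and Section 4 proves the main result, Theorem 5. Section 5 treats point-to-point messages. Section 6 gives extensions.

## 3 Limits of Randomized Algorithms

The bounds in this section hold already on $\mathcal F$. They allow messages of any length, and they allow agents to draw inferences from silence. The first is the classical bound for prediction with expert advice [4].

**Theorem 1.** *Let $R^*$ be the smallest expected regret attainable on $\mathcal F$ with unlimited communication. Then*
$$\liminf_{m\to\infty}\ \liminf_{T\to\infty}\ \frac{R^*}{K\sqrt{(T/2)\ln m}}\ge1 .$$

*Proof.* Let $z_i^t(j)=\sigma_i^tj$, with independent fair bits $\sigma_i^t$. Every algorithm earns $KT/2$ in expectation. By the central limit theorem, the best fixed allocation earns $KT/2+(K\sqrt T/2)(\mu_m+o(1))$ in expectation. Here $\mu_m\sim\sqrt{2\ln m}$ is the expected maximum of $m$ independent standard normal variables. □

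**Theorem 2.** *Let $K\sqrt T/2\le R\le KT/16$, and suppose that an algorithm has expected regret at most $R$ on $\mathcal F$.*

*(a) If it uses point-to-point messages, it sends at least $mKT/(160R)$ of them.*

*(b) If it uses broadcasts, it sends at least $\min\{m,K\}\,KT/(544R)$ of them.*

*Proof.* (a) The assumptions imply $R\ge K$. Divide time into blocks of length $\ell=\lceil4R/K\rceil\le5R/K$. There are at least $KT/(10R)$ complete blocks. In each one, all agents have the function $j\mapsto\sigma j$, where $\sigma$ is a fresh fair bit. Leftover iterations have value zero.

Fix a block and the bits before it. Compare the runs with $\sigma=0$ and $\sigma=1$ under the same randomness. Let $\mathcal E_i$ be the event that agent $i$ sends or receives a message during the block in at least one of these runs. Let $y_i$ be its total allocation during the block when $\sigma=1$, so that $\sum_iy_i=K\ell$.

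Consider a third input with the same past. During the block, agent $i$ has $j\mapsto j$ and the others have zero. All later values are zero. Outside $\mathcal E_i$, induction on the communication steps shows that, during the block, agent $i$ behaves as in the run $\sigma=1$ and the others behave as in the run $\sigma=0$. All allocations earn the same amount before the block, so
$$R\ \ge\ K\ell-\mathbf Ey_i-K\ell\Pr(\mathcal E_i).$$
Summing over $i$ gives $\sum_i\Pr(\mathcal E_i)\ge m-1-m/4\ge m/4$. A message involves two agents, and each of the two runs has probability $1/2$. Hence the block contains at least $m/16$ messages in expectation. Summing over blocks proves (a).

(b) Let $r=\min\{\lfloor m/2\rfloor,K\}$. Write $K=g_1+\dots+g_r$ with positive integers $g_p\le2K/r$, and form $r$ disjoint pairs of agents. Put
$$\rho=\frac{KT}{16R}\ge1,\qquad J=\lfloor\rho^2\rfloor\le T,\qquad \ell=\lfloor T/J\rfloor .$$
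In each of $J$ blocks of length $\ell$, an agent in pair $p$ has the function $j\mapsto\sigma\min\{j,g_p\}$. The fair bits $\sigma$ are independent across agents and blocks. All other values are zero.

Consider the fixed allocation that gives $g_p$ units to the better member of pair $p$. A sum of $2J$ independent random signs has expected absolute value at least $\sqrt J$ [16]. This allocation therefore earns at least $K\ell(J/2+\sqrt J/4)$ in expectation.

Now fix an agent $i$ in pair $p$ and a block. Condition on the algorithm's randomness and on all bits except this agent's bit $\sigma$ in this block. Let $y(\sigma)$ be the sum of $\min\{x_i^t,g_p\}$ over the block, and let $M(\sigma)$ count the agent's broadcasts in the block.

If $M(0)=M(1)=0$, the other agents act identically in the two runs. The equation $\sum_ix_i^t=K$ then forces $y(0)=y(1)$. Thus, in all cases,
$$\mathbf E_\sigma\big[(\sigma-\tfrac12)y(\sigma)\big]=\frac{y(1)-y(0)}4\le\frac{\ell g_p}{4}\big(M(0)+M(1)\big)\le\frac{K\ell}{r}\,\mathbf E_\sigma M(\sigma).$$
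An algorithm with $M$ expected broadcasts in total consequently earns at most $K\ell(J/2+M/r)$. Since $\ell\ge T/(2J)$,
$$\frac Mr\ \ge\ \frac{\sqrt J}4-\frac R{K\ell}\ \ge\ \frac{\sqrt J}4-\frac J{8\rho}\ \ge\ \frac{\sqrt J}8\ \ge\ \frac{\rho}{8\sqrt2}.$$
Finally, $r\ge\min\{m,K\}/3$. □

## 4 A Decentralized Algorithm without Concavity

### 4.1 Framework

Each agent maintains a sketch of its cumulative value function. The sketch must change rarely, and the law of its error must not depend on the data.

Let $n=2^{L-1}\ge K$. Extend members of $\mathcal G$ to $\{0,\dots,n\}$ by keeping them constant after $K$. From now on, profiles have this domain. For $1\le k\le n$, let $s_k$ be the largest power of two dividing $k$. The Faber–Schauder hat functions are
$$\Lambda_k(j)=\max\{0,\ 1-|j-k|/s_k\}.$$
Every function $g$ with $g(0)=0$ equals $\sum_ka_k(g)\Lambda_k$, where
$$a_n(g)=g(n),\qquad a_k(g)=g(k)-\tfrac12\big(g(k-s_k)+g(k+s_k)\big)\quad(k<n).$$
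Indeed, for each power of two $s\le n$, the terms with $s_k\ge s$ sum to the linear interpolation of $g$ at the multiples of $s$.

For each $j$ and each of the $L$ scales $s$, at most one $k$ with $s_k=s$ has $\Lambda_k(j)>0$. Also $k\Lambda_k(j)\le j$, as one checks at the breakpoints of the hat. Hence
$$\sum_ks_k\Lambda_k(j)\ \le\ \sum_kk\Lambda_k(j)\ \le\ Lj.\tag{3}$$

Fix an accuracy parameter $\Delta>0$ and set $\delta_k=2\Delta k/L$. Draw shared independent *dithers* $U_{ik}$, uniform on $[0,1)$, once for the whole horizon. Agent $i$'s counters and sketch are
$$q_{ik}^t=\Big\lfloor\frac{a_k(Z_i^t)}{\delta_k}+U_{ik}\Big\rfloor,\qquad \hat Z_i^t=\sum_k\delta_k\big(q_{ik}^t-U_{ik}+\tfrac12\big)\Lambda_k.\tag{4}$$
The counters start at zero. For each unit change of a counter, the agent sends a *report* consisting of $k$ and a sign. A report has $L$ bits besides the sender's identity.

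Let $N$ be the random profile $N_i=\sum_k\xi_{ik}\Lambda_k$, where the $\xi_{ik}$ are independent and uniform on $[-\delta_k/2,\delta_k/2]$.

**Theorem 3.** *For every $t\ge0$, the sketch $\hat Z^t$ has the law of $Z^t+N$, and $|N_i(j)|\le\Delta j$. The expected number of reports per agent per iteration is at most $L^3/(2\Delta)$ on $\mathcal G$ and at most $3L/\Delta$ on $\mathcal F$.*

*Proof.* For fixed $u$ and uniform $U$, the fractional part of $u+U$ is uniform. This gives the law of $\hat Z^t$. The bound on $N$ follows from (3).

We have $\mathbf E\lfloor u+U\rfloor=u$, and the floor is monotone. So an agent observing $z$ sends in expectation exactly
$$\sum_k\frac{|a_k(z)|}{\delta_k}=\frac L{2\Delta}\sum_k\frac{|a_k(z)|}k\tag{5}$$
reports. For $z\in\mathcal G$ we have $|a_k(z)|\le s_k$. Each scale contributes at most $1+\ln n\le L$ to $\sum_ks_k/k$. Thus the last sum in (5) is at most $L^2$.

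Every $z\in\mathcal F$ is a convex combination of zero and the functions $\min\{\cdot,j\}$. It suffices to bound the last sum in (5) by $6$ for these functions. Their coefficients are $s_k\Lambda_k(j)/2$ for $k<n$ and $s_n\Lambda_n(j)$ for $k=n$. If $s_k=s$ and $\Lambda_k(j)>0$, then $k\ge s$ and $j<2k$. Therefore
$$s\Lambda_k(j)/k\le\min\{2s/j,\ j/s\}.$$
The scales $s\le j$ contribute at most $4$, and the others contribute at most $2$. □

An *allocation rule* maps a profile $f$ to a random allocation $X(f)\in\mathcal X$, using randomness independent of the dithers. The next theorem shows that the sketch error is paid for only once over the horizon.

**Theorem 4.** *Suppose that a continuous function $\Phi$ on profiles and constants $A,B$ satisfy:*

*(i) $\Phi(f)\ge f(x)-A$ for all $f$ and all $x\in\mathcal X$;*

*(ii) $\Phi(f)\le K\Delta$ whenever $f_i(j)\le\Delta j$ for all $i,j$;*

*(iii) $\Phi(f+z)\le\Phi(f)+\mathbf E\,z(X(f))+B$ for all $f$ and all profiles $z$ from the class considered.*

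*Then playing $x^t=X(\hat Z^{t-1})$ gives expected regret at most $A+BT+K\Delta$.*

*Proof.* By Theorem 3 and (iii),
$$\mathbf E\,z^t(x^t)=\mathbf E\,z^t\big(X(Z^{t-1}+N)\big)\ge\mathbf E\Phi(Z^t+N)-\mathbf E\Phi(Z^{t-1}+N)-B.$$
The sum over $t$ telescopes. Since $N$ has mean zero, (i) gives $\mathbf E\Phi(Z^T+N)\ge Z^T(x)-A$ for every $x\in\mathcal X$. By (ii), $\Phi(N)\le K\Delta$. □

### 4.2 The Algorithm

Encode $x\in\mathcal X$ by $\chi(x)\in\{0,1\}^{m\times K}$, with $\chi_{ij}(x)=1$ exactly when $j\le x_i$. Then $f(x)=\langle f',\chi(x)\rangle$ for every profile, concave or not. The polytope
$$P=\operatorname{conv}\{\chi(x)/K:\ x\in\mathcal X\}$$
consists of probability vectors. Following [2, 12], put $\psi(p)=\sum_{ij}p_{ij}\ln(mKp_{ij})$ and
$$\Phi(f)=K\max_{p\in P}\big\{\langle f',p\rangle-\psi(p)/\eta\big\}.\tag{6}$$
Let $p(f)$ be the unique maximizer. The rule draws $X(f)$ so that $\mathbf E\chi(X(f))=Kp(f)$. Figure 1 gives the resulting algorithm.

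> Routine of agent $i$ in iteration $t$:
>
> 1. Form $\hat Z^{t-1}$ from the reports broadcast so far.
> 2. Draw $x^t=X(\hat Z^{t-1})$ using the shared randomness, and take $x_i^t$ units.
> 3. Observe $z_i^t$ and update the counters (4).
> 4. Broadcast the resulting reports, if any.

Figure 1: The broadcast algorithm.

All agents compute the same $x^t$, so the allocation is always feasible and no coordinator is needed.

**Theorem 5.** *Let $\eta=\sqrt{8\ln m/T}$ and $\Delta>0$. On $\mathcal G$, the algorithm in Figure 1 has expected regret at most*
$$K\sqrt{(T/2)\ln m}+K\Delta .$$
*Each agent makes at most $L^3T/(2\Delta)$ broadcasts in expectation, and at most $3LT/\Delta$ on $\mathcal F$. In particular, regret $(1+\epsilon)K\sqrt{(T/2)\ln m}$ is attained on $\mathcal G$ with $O(\epsilon^{-1}L^3\sqrt{T/\ln m})$ broadcasts per agent.*

*Proof.* The message bounds follow from Theorem 3. We verify the conditions of Theorem 4. Since $\psi(\chi(x)/K)=\ln m$, condition (i) holds with $A=K\ln m/\eta$. Since $\psi\ge0$, condition (ii) holds.

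For (iii), let $p=p(f)$. The polytope contains the uniform vector, and $u\ln u$ has slope $-\infty$ at zero, so $p$ is strictly positive. For $q\in P$ we have
$$\psi(q)=\psi(p)+\langle\nabla\psi(p),q-p\rangle+\mathrm{KL}(q\|p).$$
First-order optimality of $p$ therefore gives
$$\langle f',q\rangle-\psi(q)/\eta\ \le\ \Phi(f)/K-\mathrm{KL}(q\|p)/\eta.\tag{7}$$
Let $\tau=\frac12\|q-p\|_1$. By (1), $\langle z',q-p\rangle\le\tau$. By Pinsker's inequality, $\mathrm{KL}(q\|p)\ge2\tau^2$. Add $\langle z',q\rangle$ to (7), use $\tau-2\tau^2/\eta\le\eta/8$, and maximize over $q$. This yields
$$\Phi(f+z)\le\Phi(f)+K\langle z',p\rangle+K\eta/8,$$
which is (iii) with $B=K\eta/8$.

The chosen $\eta$ gives $A+BT=K\sqrt{(T/2)\ln m}$. For the last assertion, take $\Delta=\epsilon\sqrt{(T/2)\ln m}$. □

By Theorem 1, the leading constant cannot be improved. When $K\ge m$, Theorem 2(b) shows that the number of broadcasts is optimal within a factor $O(L^3/\epsilon)$ in the range covered there.

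The rule can be computed in time polynomial in $m$, $K$ and $\log T$, given the sketch. Allocations are the paths from $(0,0)$ to $(m,K)$ in the network with arcs $(i-1,b)\to(i,b+j)$, $j\ge0$. Thus $P$ is a linear image of a unit flow polytope with $O(mK^2)$ arcs, and (6) is a convex program over this polytope. Choosing successive arcs in proportion to their flow samples $X(f)$.

If all agents use the same deterministic solver, they remain in agreement. By (7), an error $\zeta$ in the maximum in (6) changes $p$ by at most $\sqrt{\eta\zeta/2}$ in total variation. It therefore adds at most $KT\sqrt{\eta\zeta/2}$ to the regret.

## 5 Point-to-Point Communication

Simulating every broadcast would multiply the message count by $m-1$. We avoid this by letting agent 1 act as a hub. Reports go only to the hub, which computes $x^t=X(\hat Z^{t-1})$ and notifies an agent only when that agent's share changes. A notification has $L$ bits. The first allocation is known to all from the shared randomness.

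We now need rules under which few shares change. In this section, the randomness of a rule is drawn once and reused.

### 5.1 Movement of the Sketch

Identify profiles with their coefficient vectors in $\mathbf R^{mn}$. Let $\Lambda_{ik}$ be the profile with $\Lambda_k$ in position $i$ and zero elsewhere. Although the sketch moves in jumps, its expected movement is controlled by derivatives.

**Theorem 6.** *Let $D$ be a pseudometric on profiles with $D(f,g)\le C\|f-g\|$ for some constant $C$. Put*
$$w_{ik}(f)=\limsup_{u\downarrow0}D(f,f+u\Lambda_{ik})/u.$$
*If $\sum_{i,k}s_kw_{ik}(f)\le\Gamma$ for almost every $f$, then $\mathbf ED(\hat Z^{t-1},\hat Z^t)\le\Gamma$ for every $t$ and every sequence from $\mathcal G$.*

*Proof.* The function $u\mapsto D(f,f+u\Lambda_{ik})$ is Lipschitz. By the triangle inequality, its derivative is at most $w_{ik}(f+u\Lambda_{ik})$ wherever it exists. Thus
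$$D(f,f+\delta\Lambda_{ik})\le\int_0^\delta w_{ik}(f+u\Lambda_{ik})\,du.\tag{8}$$

For $u\in[0,1]$, quantize $f^u=Z^{t-1}+uz^t$ as in (4), always with the same dithers. The result moves from $\hat Z^{t-1}$ to $\hat Z^t$ in finitely many jumps, almost surely one coefficient at a time. It suffices to bound the sum of their $D$-lengths.

Fix $(i,k)$. Let $g^u$ be $f^u$ with all coefficients except this one quantized. Then $g^u$ does not depend on $U_{ik}$. A jump of this coefficient at time $u$ joins the two points $g^u\pm\frac12\delta_k\Lambda_{ik}$. The jump times depend only on $U_{ik}$, and they form a uniformly shifted arithmetic progression of density $|a_k(z_i^t)|/\delta_k$. By (8), the expected total length of these jumps is at most
$$\frac{|a_k(z_i^t)|}{\delta_k}\int_0^1\!\int_{-\delta_k/2}^{\delta_k/2}\mathbf E\,w_{ik}(g^u+\xi\Lambda_{ik})\,d\xi\,du
=|a_k(z_i^t)|\int_0^1\mathbf E\,w_{ik}(f^u+N)\,du .$$
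Sum over $(i,k)$, using $|a_k(z_i^t)|\le s_k$ and the fact that $N$ has a density. □

### 5.2 Concave Values

The sketch of a concave function need not be concave. Given $f$, let $\tilde f_i$ be the least concave majorant of $f_i$ on $\{0,\dots,K\}$. Its marginals are
$$\theta_{ij}=\min_{0\le a<j}\ \max_{j\le b\le K}\frac{f_i(b)-f_i(a)}{b-a}.\tag{9}$$

Independently for each agent, draw an exponential variable $G_i$ of mean $1/\eta$ and a uniformly shifted copy $\Pi_i$ of the grid $\Delta\mathbf Z$. The grids are almost surely disjoint. Agent $i$'s $j$-th *bid* $\beta_{ij}$ is $\theta_{ij}+G_i$, rounded up to $\Pi_i$.

The *price rule* awards one unit to each of the $K$ highest bids. Ties within an agent favor smaller $j$.

**Theorem 7.** *Let $\eta=\sqrt{2\ln m/T}$ and $\Delta>0$. On $\mathcal F$, the hub algorithm with the price rule has expected regret at most $K\sqrt{2T\ln m}+\frac32K\Delta$. It sends at most $11LmT/\Delta$ messages in expectation.*

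*Proof.* **Regret.** Let $\gamma_i=G_i+V_i$, where the $V_i$ are independent and uniform on $[0,\Delta)$. We first show that replacing the bids by $\theta_{ij}+\gamma_i$ preserves the law of each share $X_i(f)$.

Each single bid has the same law in the two schemes. For fixed $y$, so does the number $d_r(y)$ of agent $r$'s bids above $y$, because $d_r(y)\ge j$ exactly when its $j$-th bid exceeds $y$. Almost surely,
$$X_i\ge j\iff\sum_{r\ne i}d_r(\beta_{ij})\le K-j .$$
Independence across agents now proves the claim. Since values are separable, we may compute $\mathbf E\,z(X(f))$ with the replacement bids.

Define
$$\Phi(f)=\mathbf E\max_{x\in\mathcal X}\{\tilde f(x)+\langle\gamma,x\rangle\}-K\,\mathbf E\max_i\gamma_i .$$
The first maximum is the sum of the $K$ highest replacement bids. We have
$$\mathbf E\max_i\gamma_i-\mathbf E\gamma_1\le\frac1\eta\sum_{r=2}^m\frac1r+\frac\Delta2\le\frac{\ln m}\eta+\frac\Delta2 .$$
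So condition (i) of Theorem 4 holds with $A=K\ln m/\eta+K\Delta/2$. Condition (ii) holds because a linear upper bound on $f_i$ also bounds $\tilde f_i$.

For concave $z$, the profile $\tilde f+z$ is a concave majorant of $f+z$. Hence
$$\Phi(f+z)-\Phi(f)\le\Phi(\tilde f+z)-\Phi(\tilde f)=\int_0^1\sum_{i,j}z'_{ij}P_{ij}(u)\,du,$$
where $P_{ij}(u)$ is the probability that $(i,j)$ wins when the bids are $\theta_{ij}+uz'_{ij}+\gamma_i$.

Given all random variables except $G_i$, this bid wins when $G_i$ exceeds a threshold. Between $0$ and $u$ the threshold falls by at most $u$, because competing bids do not decrease. The exponential tail gives $P_{ij}(0)\ge e^{-\eta u}P_{ij}(u)$, and so
$$P_{ij}(u)\le P_{ij}(0)+\eta uP_{ij}(u).$$
Since $\sum_{ij}P_{ij}(u)=K$, condition (iii) holds with $B=\eta K/2$. Theorem 4 gives the regret bound.

**Messages.** Return to the rounded bids, and let the price $\lambda(f)$ be the $K$-th highest. Let $\kappa$ be the signed counting function of $\bigcup_i\Pi_i$. That is, $\kappa(0)=0$, and $\kappa(b)-\kappa(a)$ counts the grid points in $(a,b]$. Put
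$$D(f,g)=\mathbf E\big|\kappa(\lambda(f))-\kappa(\lambda(g))\big|,\qquad\Psi(f')=\mathbf E\,\kappa(\lambda(f)).$$

By (9), $\kappa(\lambda(f))$ is non-decreasing in each marginal $f'_{ij}$. If all marginals and all grids are shifted by $u$, this quantity becomes $\kappa(\lambda(f))-\kappa(-u)$. Shifting preserves the law of the grids, so
$$\Psi(f'+u\mathbf 1)=\Psi(f')+mu/\Delta .$$
Together with monotonicity, this shows that $\Psi$ is Lipschitz. It is thus differentiable almost everywhere, with non-negative partial derivatives summing to $m/\Delta$.

If $|f'-g'|\le v$ coordinatewise, monotonicity gives
$$D(f,g)\le\Psi(f'+v)-\Psi(f'-v).$$
The marginals of $\Lambda_k$ have absolute value $1/s_k$ on $I_k=(k-s_k,k+s_k]$ and vanish elsewhere. For almost every $f$, therefore,
$$s_kw_{ik}(f)\le2\sum_{j\in I_k,\ j\le K}\partial_{ij}\Psi(f').$$
Each $j$ lies in at most $L$ intervals $I_k$. So Theorem 6 applies with $\Gamma=2Lm/\Delta$.

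An iteration without reports needs no notifications. In any other iteration, an agent that did not report keeps its bids. Its share can change only if its grid meets the closed interval between the old price $\lambda$ and the new price $\bar\lambda$. That interval contains $|\kappa(\lambda)-\kappa(\bar\lambda)|+1$ grid points.

The number of notifications is thus at most twice the number of reports plus $|\kappa(\lambda)-\kappa(\bar\lambda)|$. By Theorem 3, the expected number of messages per iteration is at most $3\cdot3Lm/\Delta+2Lm/\Delta=11Lm/\Delta$. □

Take $\Delta=R/(3K)$ and compare with Theorem 2(a). For $2K\sqrt{2T\ln m}\le R\le KT/16$, the optimal number of messages on $\mathcal F$ lies between
$$\frac{mKT}{160R}\qquad\text{and}\qquad\frac{33L\,mKT}{R}.$$

### 5.3 Arbitrary Values

Without concavity, a single price need not support an optimal allocation. We instead split the resource down a binary tree of height $h$ whose leaves are the agents. The construction is a form of dilated entropy smoothing [6], with the temperature at each node proportional to its budget.

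For a leaf $i$, let $W_i(b)=f_i(b)$. For an internal node $v$ with children $l,r$, let $W_v(0)=0$. For $1\le b\le K$ and $0\le y\le b$, put $S_y=W_l(y)+W_r(b-y)$ and
$$W_v(b)=\frac b\eta\ln\Big(\frac1{b+1}\sum_{y=0}^be^{\eta S_y/b}\Big),\qquad p_{vb}(y)\propto e^{\eta S_y/b}.\tag{10}$$

Draw independent standard exponential variables $G_{vby}$. The *tree rule* gives budget $K$ to the root. A node $v$ with budget $b\ge1$ selects the $y$ minimizing $G_{vby}/p_{vb}(y)$, which has law $p_{vb}$. It passes $y$ units to its left child and $b-y$ to its right child.

**Theorem 8.** *Let $\Delta\ge\sqrt{ThL/8}$ and $\eta=hL/\Delta$. On $\mathcal G$, the hub algorithm with the tree rule has expected regret at most $3K\Delta$. It sends at most $(L^3/2+2h^2L^2)\,mT/\Delta$ messages in expectation.*

*Proof.* **Regret.** Let $\Phi(f)=W_{\rm root}(K)$. Since $\ln(K+1)\le L$,
$$\max_yS_y-bL/\eta\le W_v(b)\le\max_yS_y.$$
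For any allocation, the budgets of the internal nodes sum to at most $hK$. Conditions (i) and (ii) of Theorem 4 follow, with $A=hKL/\eta=K\Delta$.

Use dots for derivatives along $f+ug$. Differentiating (10) gives
$$\dot W_v(b)=\mathbf E\dot S_y,\qquad\ddot W_v(b)=\frac\eta b\Big(\mathbf E\dot S_y^2-\dot W_v(b)^2\Big)+\mathbf E\ddot S_y,\tag{11}$$
where $y\sim p_{vb}$. By induction, $\dot W_v(b)$ is the expected $g$-value earned below $v$ when $v$ receives budget $b$.

For $g=z$ this value lies in $[0,b]$. Reading $0/0$ as $0$, we claim that
$$\ddot W_v(b)\le\eta\big(\dot W_v(b)-\dot W_v(b)^2/b\big).\tag{12}$$
At a leaf, the left side is zero and the right side is non-negative. If (12) holds at both children, the Cauchy–Schwarz inequality gives
$$\ddot S_y\le\eta\Big(\dot S_y-\frac{\dot W_l(y)^2}y-\frac{\dot W_r(b-y)^2}{b-y}\Big)\le\eta\Big(\dot S_y-\frac{\dot S_y^2}b\Big).$$
Substitution in (11) cancels $\mathbf E\dot S_y^2$ and proves (12).

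Hence $\ddot\Phi\le\eta K/4$, and condition (iii) holds with $B=\eta K/8$. The assumption on $\Delta$ gives $BT\le K\Delta$. Theorem 4 yields the regret bound.

**Messages.** We use the standard correlated sampling estimate (see [11]). Suppose that distributions $p,q$ are sampled with the same exponential variables, and let $\tau=\frac12\|p-q\|_1$. Both samples equal $y$ if
$$\frac{G_y}{\min\{p_y,q_y\}}<\frac{G_c}{\max\{p_c,q_c\}}\quad\text{for all }c\ne y.$$
This event has probability at least $\min\{p_y,q_y\}/(1+\tau)$. So the samples differ with probability at most $1-\frac{1-\tau}{1+\tau}\le\|p-q\|_1$.

Let $D(f,g)$ be the expected number of agents with $X_i(f)\ne X_i(g)$. Let $m_v$ be the number of leaves below $v$, and let $\pi_{vb}(f)$ be the probability that $v$ receives budget $b$. An agent whose share differs has an ancestor that receives the same budget in both runs but splits it differently. A node's budget is independent of its own exponential variables. Therefore
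$$D(f,g)\le\sum_vm_v\sum_{b\ge1}\pi_{vb}(f)\,\|p_{vb}(f)-p_{vb}(g)\|_1,\tag{13}$$
where $v$ ranges over internal nodes. Each $p_{vb}$ is smooth and Lipschitz in $f$.

Now differentiate in the direction $\Lambda_{ik}$. We have
$$\dot p_{vb}(y)=\frac\eta b\,p_{vb}(y)\big(\dot S_y-\dot W_v(b)\big),\qquad\dot S_y\ge0.$$
The derivative vanishes unless $i$ is below $v$. In that case
$$\|\dot p_{vb}\|_1\le\frac{2\eta}b\,\dot W_v(b)=\frac{2\eta}b\,\mathbf E_{vb}\Lambda_k(X_i),$$
where $\mathbf E_{vb}$ refers to the rule started at $v$ with budget $b$.

Multiply by $s_k$ and sum over $(i,k)$. The shares below $v$ sum to $b$, so (3) bounds the result by $2\eta L$. Since $\sum_vm_v\le mh$, inequality (13) shows that Theorem 6 applies with
$$\Gamma=2\eta Lmh=2h^2L^2m/\Delta.$$
This bounds the expected number of notifications per iteration. Adding the reports from Theorem 3 completes the proof. □

Together with Theorem 2(a), this shows that the optimal number of point-to-point messages on $\mathcal G$ is $\tilde\Theta(mKT/R)$ for $2K\sqrt{ThL}\le R\le KT/16$.

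## 6 Generalizations of the Problem

**Side constraints.** Theorem 5 remains valid when $\mathcal X$ is replaced by any publicly known nonempty subset, for example one defined by quotas or further coupling constraints. The maximizer $p(f)$ is then positive on every coordinate that does not vanish identically on $P$, which suffices for (7). The running time depends on the subset.

**Negative marginals.** If marginal values lie in $[-1,1]$, run the algorithms on $(z_i^t(j)+j)/2$. The added term sums to the same value for every allocation. Theorems 5 and 8 hold with their regret bounds doubled.

**Large $K$.** If $K>mT$, allocate $K'=\lfloor K/g\rfloor\le mT$ bundles of size $g=\lceil K/(mT)\rceil$, using the functions $z_i^t(gj)/g$. Give the leftover units to agent 1. Rounding the best allocation down to whole bundles loses at most $m(g-1)T\le K$, and extra units never reduce its value. So $L$ may be replaced by $O(\log(mT))$ in the upper bounds, at an additive cost $K$ in regret.

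**Shared randomness.** For $\Delta\ge1$, Newman's argument [13] replaces the shared randomness by one short initial announcement. Round all marginals down to multiples of $1/T$. This preserves concavity, costs at most $K$ in regret, and leaves at most $(T+1)^{mKT}$ inputs.

For each outcome of the randomness, regret and message counts are polynomially bounded in $m,K,T$. Hoeffding's inequality and a union bound then give a polynomially long list of outcomes whose averages are within $1$ of the true expectations on every input. One agent announces a random index in this list, using $O(\log(mKT))$ bits. The argument does not construct the list explicitly.

## 7 Conclusions

The regret guarantee of [10] needs neither discrete concavity nor communication in every iteration. With $\tilde O(\sqrt T)$ short broadcasts per agent, one can approach the optimal centralized regret, including its leading constant. For point-to-point messages, we determined the trade-off between regret and communication up to logarithmic factors.

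Two gaps remain. For non-concave values, our point-to-point algorithm loses a factor $O(\sqrt{L})$ in regret. For $K$ much smaller than $m$, our broadcast bounds do not match. The guarantees also concern only sequences fixed in advance, and we make no formal privacy claim, since a sketch reveals an approximation of the agent's cumulative value function.
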